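# A short proof of asymptotic normality in the binary response model with many weak instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Seong (2022), the asymptotic normality of two regularized control function estimators for a binary response model with nearly weak, possibly function-valued, instruments. We expand the sample score once and control the first stage with two elementary lemmas. The likelihood and least squares estimators are treated together. The rate conditions and the limiting covariance are those of the original theorem, and its entropy and boundedness assumptions are not needed.

## 1 Introduction

When the outcome is binary and a regressor is endogenous, a standard remedy is the control function method of Rivers and Vuong (1988), which adds first-stage residuals to a probit regression. The first stage becomes unreliable if the instruments are numerous or function-valued. For linear models, Carrasco (2012) and Carrasco and Tchuente (2016) respond by regularizing the inverse covariance of the instruments. Seong (2022) carries this approach to the binary response model, with instruments that are nearly weak in the sense of Newey and Windmeijer (2009). The main result there (Theorem 4, with Theorem 2 as its finite-dimensional case) is that the regularized conditional maximum likelihood estimator (RCMLE) and the regularized nonlinear least squares estimator (RNLSE) are asymptotically normal.

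Our aim is to prove this result more simply. The only earlier proof we know of is the original one. It starts from a separate consistency theorem and then uses five lemmas to verify the conditions of Chen, Linton, and Van Keilegom (2003). This involves Fréchet derivatives with respect to the first-stage operator, covering numbers, and the Jain–Marcus theorem. It also involves two perturbation expansions that compare the regularized inverses of the sample and population covariances.

Two observations make these tools unnecessary. First, the first-stage estimation errors have a small sum of squares and do not involve the second-stage disturbance. A scalar Taylor expansion of the *sample* score can therefore replace stochastic equicontinuity. Second, the regularized inverse of the sample covariance has norm $o(\sqrt n)$. A sample mean on which it acts can therefore be replaced by its expectation, and the regularized inverse of the population covariance never appears. The only limit theorems we use are the Lindeberg–Lévy theorem and the classical uniform law of large numbers on a Euclidean ball.

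Several ingredients come from earlier work. The rescaling by $\mathcal S_n$ and the operator bound at the end of Lemma 2 appear in Seong (2022). The treatment of the regularization bias in Lemma 1 is standard in learning theory (Bauer, Pereverzev, and Rosasco, 2007; Blanchard and Mücke, 2018). It uses a Hilbert–Schmidt inequality whose short proof, repeated below, is attributed to A. Maurer by De Vito, Rosasco, and Toigo (2014). That a first-stage regression contributes its error times a projection to the influence function is familiar from Newey (1994); see also Tuo and Zou (2024) on linear functionals of kernel ridge regression.

Section 2 describes the model. Section 3 states the theorem and compares it with the original, and Section 4 concludes. The proof is in Appendix A. Appendix B contains an example concerning the assumptions and is not used in the proof.

## 2 The Model

Let $(x_i,u_i,V_i)$, $i\ge1$, be iid, and let $Z_i=Z(x_i)$ take values in a separable Hilbert space $\mathcal H$ of finite or infinite dimension. The model is
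$$
y_i=1\{Y_{2i}'\beta_0\ge u_i\},\qquad Y_{2i}=\Pi_nZ_i+V_i\in\mathbb R^{d_e}.
$$
We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $(h_1\otimes h_2)h=\langle h_1,h\rangle h_2$.

**Assumption 1.** $\Pi_n=\Lambda_n\Pi_0/\sqrt n$, where $\Pi_0h=(\langle\pi_\ell,h\rangle)_{\ell\le d_e}$ with $\pi_\ell\in\mathcal H$, and $\Lambda_n=\widetilde\Lambda\,{\rm diag}(\mu_{1n},\dots,\mu_{d_en})$. The matrix $\widetilde\Lambda$ may depend on $n$, but it and its inverse are bounded. For each $\ell$, either $\mu_{\ell n}=\sqrt n$ or $\mu_{\ell n}=o(\sqrt n)$, and $\mu_n:=\min_\ell\mu_{\ell n}\to\infty$.

**Assumption 2.**

- (i) Given $x_i$, $(u_i,V_i')'$ is centered normal with a fixed positive definite covariance. Moreover, $\mathbb E[u_i|x_i,V_i]=-\psi_0'V_i$ and ${\rm Var}(u_i|x_i,V_i)=1$.
- (ii) $\mathbb E\|Z_i\|^4<\infty$, and $\mathbb E[f_if_i']$ is positive definite, where $f_i=\Pi_0Z_i$.
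- (iii) $\theta_0=(\beta_0',\beta_0'+\psi_0')'$ is an interior point of a compact set $\Theta$.

Define
$$
v_i=\psi_0'V_i,\quad \eta_i=u_i+v_i,\quad g_{0i}=(f_i',V_i')',\quad \mathcal S_n={\rm diag}(\Lambda_n/\sqrt n,\ \mathcal I_{d_e}),\quad g_i=\mathcal S_ng_{0i}.
$$
Then $y_i=1\{g_i'\theta_0\ge\eta_i\}$, and $\eta_i$ is standard normal and independent of $(x_i,V_i)$. The vector $g_{0i}$ has four finite moments, and $\mathbb E[g_{0i}g_{0i}']$ is block diagonal and positive definite. Assumption 1 gives
$$
\|\mathcal S_n\|=O(1),\qquad\|\mathcal S_n^{-1}\|=O(\sqrt n/\mu_n),\qquad \mu_n=O(\sqrt n).\tag{2.1}
$$

## 3 Estimator and Asymptotic Properties

### 3.1 Estimator

Let $\mathcal K=\mathbb E[Z_i\otimes Z_i]$ and $\mathcal K_n=n^{-1}\sum_iZ_i\otimes Z_i$. Denote their eigenvalues and orthonormal eigenbases by $(\kappa_k,\varphi_k)$ and $(\hat\kappa_k,\hat\varphi_k)$. For a filter $q$ and a regularization parameter $\alpha=\alpha_n>0$, the regularized inverse and the first-stage estimator are
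$$
\mathcal R=\sum_{k:\hat\kappa_k>0}\frac{q(\hat\kappa_k,\alpha)}{\hat\kappa_k}\,\hat\varphi_k\otimes\hat\varphi_k,
\qquad
\widehat\Pi_\alpha=\Big(\frac1n\sum_iZ_i\otimes Y_{2i}\Big)\mathcal R .
$$
Put $\hat g_i=((\widehat\Pi_\alpha Z_i)',(Y_{2i}-\widehat\Pi_\alpha Z_i)')'$. The estimator $\hat\theta$ is any measurable maximizer over $\Theta$ of $n^{-1}\sum_im(y_i,\hat g_i'\theta)$, where
$$
m(y,t)=\begin{cases}y\log\Phi(t)+(1-y)\log\Phi(-t)&\text{for the RCMLE,}\\ -\tfrac12(y-\Phi(t))^2&\text{for the RNLSE.}\end{cases}
$$
Here $\Phi$ is the standard normal distribution function, and $\phi$ will denote its density.

### 3.2 Asymptotic Properties

**Assumption 3.** There are constants $\rho\ge3/2$, $c>0$ and $\bar\kappa>\|\mathcal K\|$ such that:

- (i) $\sum_{k:\kappa_k>0}\kappa_k^{-2\rho}\langle\pi_\ell,\varphi_k\rangle^2<\infty$ for each $\ell$;
- (ii) $0\le q(\kappa,\alpha)\le\min\{1,c\kappa/\sqrt\alpha\}$ for $\kappa\ge0$;
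- (iii) $\kappa^{\rho+1/2}(1-q(\kappa,\alpha))\le c\alpha$ for $0\le\kappa\le\bar\kappa$.

Parts (ii) and (iii) hold for Tikhonov regularization, $q=\kappa^2/(\kappa^2+\alpha)$, and for spectral cut-off, $q=1\{\kappa^2\ge\alpha\}$. Part (i) is automatic in finite dimension.

Let $m^{(k)}$ be the $k$th derivative of $m$ in $t$, and set
$$
s_i=m^{(1)}(y_i,g_i'\theta_0),\qquad w_i=-m^{(2)}(y_i,g_i'\theta_0).
$$
Like $y_i$, these variables depend on $n$. Direct calculation gives $\mathbb E[s_i|x_i,V_i]=0$ and, with $\phi$ and $\Phi$ evaluated at $g_i'\theta_0$,
$$
\big(\mathbb E[s_i^2|x_i,V_i],\ \mathbb E[w_i|x_i,V_i]\big)=
\begin{cases}\Big(\dfrac{\phi^2}{\Phi(1-\Phi)},\ \dfrac{\phi^2}{\Phi(1-\Phi)}\Big)&\text{for the RCMLE,}\\[2mm] \big(\phi^2\Phi(1-\Phi),\ \phi^2\big)&\text{for the RNLSE.}\end{cases}\tag{3.1}
$$
Let $\mathsf P$ be the orthogonal projection in $L^2$ onto the closure of $\{\langle h,Z_i\rangle:h\in\mathcal H\}$, applied coordinatewise to vectors. Its values are functions of $x_i$. Define
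$$
b_i=\mathsf P(w_ig_{0i}),\quad \zeta_i=s_ig_{0i}+v_ib_i,\quad H_n=\mathbb E[w_ig_{0i}g_{0i}'],\quad \mathcal W_n=H_n^{-1}\,\mathbb E[\zeta_i\zeta_i']\,H_n^{-1}.
$$
The two summands of $\zeta_i$ are centered and uncorrelated. Hence, with $\sigma^2=\mathbb E[v_i^2]$,
$$
\mathbb E[\zeta_i\zeta_i']=\mathbb E[s_i^2g_{0i}g_{0i}']+\sigma^2\,\mathbb E[b_ib_i'].\tag{3.2}
$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\mu_n^2\alpha\to\infty$ and $\sqrt n\,\alpha\to0$. Then both estimators satisfy $\hat\theta-\theta_0=O_p(1/\mu_n)$,*
$$
\sqrt n\,\mathcal S_n'(\hat\theta-\theta_0)=H_n^{-1}\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+o_p(1),
\qquad\text{and}\qquad
\mathcal W_n^{-1/2}\sqrt n\,\mathcal S_n'(\hat\theta-\theta_0)\overset d\to\mathcal N(0,\mathcal I_{2d_e}).
$$

The next two remarks verify that this contains Theorems 2 and 4 of Seong (2022).

**Remark 1.** The matrix $\mathcal W_n$ equals Seong's $\mathcal W_{0j}$. By (3.1), the weight $\dot m_{2j}$ used there has the same conditional mean as $w_i$, up to a sign that cancels. Thus $\mathcal S_n^{-1}\Gamma_{1,0j}\mathcal S_n'^{-1}=\pm H_n$, and the first term of (3.2) is $\mathcal J_{1,j}$.

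The matrix $\mathcal J_{2,j}$ has entries $\sigma^2\langle c_\ell,c_{\ell'}\rangle$, where $c_\ell$ is the solution in $(\ker\mathcal K)^\perp$ of $\mathcal K^{1/2}c_\ell=\mathbb E[w_ig_{0i,\ell}Z_i]$. The variables $\kappa_k^{-1/2}\langle Z_i,\varphi_k\rangle$ with $\kappa_k>0$ form an orthonormal basis of the range of $\mathsf P$. In this basis $b_{i,\ell}$ has coefficients $\langle c_\ell,\varphi_k\rangle$. By Parseval's identity, the second term of (3.2) is $\mathcal J_{2,j}$. □

**Remark 2.** Assumptions 1, 2, 3(i) and 3(ii) are among Seong's Assumptions 6, 7 and 9. Assumption 3(iii) is the bias bound of Seong's Assumption 7, in the form used by the original proof. That bound is printed as $\kappa^{2\tilde\rho}(q-1)\le c\alpha^{\min\{\tilde\rho,1\}}$ for some $\tilde\rho$, and Lemma 2 of that paper applies it to $|q-1|$ with $2\tilde\rho=\rho+1/2$. Appendix B shows that the exponent cannot be left arbitrary.

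Three of the original conditions are dropped: the entropy condition on $\mathcal H$ (Assumption 8), the boundedness of $f_i$, and the bounds on $\Phi(g_i'\theta)$ (both in Assumption 5). Dropping the first matters, because no nonzero Hilbert space is covered by finitely many balls. □

## 4 Conclusion

The asymptotic normality of the RCMLE and the RNLSE follows from one expansion of the sample score, in any dimension of the instrument. The proof also shows what each rate condition does. The condition $\sqrt n\alpha\to0$ removes the regularization bias. The condition $\mu_n^2\alpha\to\infty$ removes the terms that are quadratic in the first-stage noise, and it keeps the regularized inverse of order $o(\sqrt n)$.

## Appendix A: Proofs of the results in Section 3

The hypotheses of Theorem 1 are in force, and $C$ denotes a constant independent of $n$. We split the first-stage error $d_i=(\widehat\Pi_\alpha-\Pi_n)Z_i$ into noise and bias:
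$$
d_i=N_i-B_i,\qquad N_i=\frac1n\sum_{k=1}^n\langle Z_k,\mathcal RZ_i\rangle V_k,\qquad B_i=\Pi_n(\mathcal I-\mathcal K_n\mathcal R)Z_i .
$$

We use the uniform law of large numbers in the following form (Newey and McFadden, 1994, Lemma 2.4). Let $W_i$ be iid and $T\subset\mathbb R^p$ compact. If $G(W_i,\cdot)$ is continuous and $\mathbb E\sup_T\|G(W_i,\cdot)\|<\infty$, then $\mathbb EG(W_i,\cdot)$ is continuous, and $n^{-1}\sum_iG(W_i,\cdot)$ converges to it uniformly on $T$ in probability.

### A.1 Proof of Theorem 1

Put $\tau_n=\mathcal S_n'\theta_0$, a bounded sequence. It suffices to prove the conclusions along a further subsequence of any subsequence, so we may assume $\tau_n\to\bar\tau$.

A bar will mark quantities defined with $g_{0i}'\bar\tau$ in place of $g_i'\theta_0=g_{0i}'\tau_n$. For example, $\bar y_i=1\{g_{0i}'\bar\tau\ge\eta_i\}$. For each $i$, almost surely $y_i=\bar y_i$ for all large $n$. By Lemma 3, $|w_i|\le C$ and $|s_i|\le C(1+\|g_{0i}\|)$. Dominated convergence and the continuity of $\mathsf P$ therefore give
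$$
w_ig_{0i}\to\bar w_ig_{0i}\ \text{ and }\ \zeta_i\to\bar\zeta_i\ \text{ in }L^2,\qquad H_n\to\bar H,\qquad\mathcal W_n\to\bar{\mathcal W},\tag{A.1}
$$
where $\bar H$ and $\bar{\mathcal W}$ are positive definite by (3.1) and (3.2). The $\zeta_i-\bar\zeta_i$ are iid and centered with vanishing variance, so the Lindeberg–Lévy theorem yields
$$
n^{-1/2}\sum_i\zeta_i=n^{-1/2}\sum_i\bar\zeta_i+o_p(1)\overset d\to\mathcal N(0,\mathbb E[\bar\zeta_i\bar\zeta_i']).\tag{A.2}
$$

In the parameter $\tau=\mathcal S_n'\theta$, the objective function is
$$
Q_n(\tau)=\frac1n\sum_im\big(y_i,(g_{0i}+e_i)'\tau\big),\qquad e_i=\mathcal S_n^{-1}(d_i',-d_i')'.
$$
Note that $e_i'\tau_n=-\psi_0'd_i$ and $\|e_i\|\le C\sqrt n\,\|d_i\|/\mu_n$. Also, $n^{-1}\max_i\|g_{0i}\|^2\le n^{-1}\sum_i\|g_{0i}\|^2=O_p(1)$. Hence (2.1) and Lemma 1 give
$$
\sum_i\Big(\frac1{\mu_n}+\frac{\|g_{0i}\|}{\sqrt n}\Big)\|d_i\|^2
\le\frac C{\mu_n}\sum_i(1+\|g_{0i}\|)\|N_i\|^2+O_p(1)\sum_i\|B_i\|^2=o_p(1),\tag{A.3}
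$$
because $\mu_n\sqrt\alpha\to\infty$. In particular, $n^{-1}\sum_i\|e_i\|^2=o_p(1)$.

**Step 1: the score.** Since $m^{(2)}$ and $m^{(3)}$ are bounded, Taylor's formula gives
$$
m^{(1)}(y_i,g_i'\theta_0-\psi_0'd_i)\,(g_{0i}+e_i)=s_ig_{0i}+w_ig_{0i}\,\psi_0'd_i+s_ie_i+\Delta_i,
$$
where $\|\Delta_i\|\le C(\|g_{0i}\|\|d_i\|^2+\|d_i\|\|e_i\|)$. Sum over $i$ and divide by $\sqrt n$.

The $\Delta_i$ contribute $o_p(1)$ by (A.3). Given all the $(x_k,V_k)$, the $e_i$ are fixed, while the $s_i$ are independent and centered, with bounded variances by (3.1) and $|w_i|\le C$. Thus $n^{-1/2}\sum_is_ie_i$ has conditional second moment at most $Cn^{-1}\sum_i\|e_i\|^2$, and is $o_p(1)$. Finally, by (A.1), Lemma 2 applies to each coordinate of $w_ig_{0i}$. Therefore
$$
\sqrt n\,\nabla Q_n(\tau_n)=n^{-1/2}\sum_i\zeta_i+o_p(1).\tag{A.4}
$$

**Step 2: the objective and its Hessian.** Fix a closed ball $T$ whose interior contains $\bar\tau$ and all the sets $\mathcal S_n'\Theta$. Let $G(y,g,\tau)$ be either $m(y,g'\tau)$ or its Hessian $m^{(2)}(y,g'\tau)gg'$. By Lemma 3, for $\tau\in T$,
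$$
\|G(y,g,\tau)\|\le C(1+\|g\|^2),\qquad \|G(y,g+e,\tau)-G(y,g,\tau)\|\le C\|e\|(1+\|g\|^2+\|e\|).
$$
Consequently, replacing $(y_i,g_{0i}+e_i)$ by $(\bar y_i,g_{0i})$ changes the sample mean of $G$, uniformly on $T$, by at most
$$
\frac Cn\sum_i\|e_i\|(1+\|g_{0i}\|^2+\|e_i\|)+\frac Cn\sum_i1\{y_i\ne\bar y_i\}(1+\|g_{0i}\|^2).
$$
The first term is $o_p(1)$ by the Cauchy–Schwarz inequality. The expectation of the second tends to zero by dominated convergence. With $Q(\tau)=\mathbb E\,m(\bar y_i,g_{0i}'\tau)$, the uniform law of large numbers now gives
$$
\sup_T|Q_n-Q|+\sup_T\|\nabla^2Q_n-\nabla^2Q\|=o_p(1).\tag{A.5}
$$
Both limits are continuous, and $\nabla^2Q(\bar\tau)=-\bar H$.

Given $g_{0i}$, the variable $\bar y_i$ is Bernoulli with mean $\Phi(g_{0i}'\bar\tau)$. For either choice of $m$, it follows that $\mathbb E[m(\bar y_i,t)|g_{0i}]$ is maximized only at $t=g_{0i}'\bar\tau$. As $\mathbb E[g_{0i}g_{0i}']$ is nonsingular, $\bar\tau$ is the unique maximizer of $Q$.

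**Step 3: the maximizer.** Let $\tilde\tau$ be any sequence that maximizes $Q_n$ over $T$ with probability tending to one. By Step 2, $\tilde\tau\overset p\to\bar\tau$. With probability tending to one, $\tilde\tau$ is then interior to $T$, so
$$
0=\nabla Q_n(\tau_n)+\Big(\int_0^1\nabla^2Q_n\big(\tau_n+t(\tilde\tau-\tau_n)\big)\,dt\Big)(\tilde\tau-\tau_n).
$$
The integral tends to $-\bar H$ in probability by (A.5). Hence (A.1), (A.2) and (A.4) give
$$
\sqrt n(\tilde\tau-\tau_n)=H_n^{-1}n^{-1/2}\sum_i\zeta_i+o_p(1)\overset d\to\mathcal N(0,\bar{\mathcal W}).\tag{A.6}
$$

By (2.1), $\mathcal S_n'^{-1}\tilde\tau=\theta_0+O_p(1/\mu_n)$, and this point lies in $\Theta$ with probability tending to one. On that event $Q_n(\mathcal S_n'\hat\theta)\ge Q_n(\tilde\tau)$. Thus $\mathcal S_n'\hat\theta$ also maximizes $Q_n$ over $T$ with probability tending to one, and we may take $\tilde\tau=\mathcal S_n'\hat\theta$ in (A.6). Since $\mathcal W_n\to\bar{\mathcal W}$, the theorem follows. ∎

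### A.2 Lemmas

The mean of $n$ iid centered elements of a Hilbert space with bounded second moments is $O_p(n^{-1/2})$, by Chebyshev's inequality. This fact, Assumption 3(ii) and $n\alpha\to\infty$ give
$$
\|\mathcal K_n-\mathcal K\|_{\rm HS}=O_p(n^{-1/2}),\qquad\|\mathcal R\|\le c\alpha^{-1/2}=o(\sqrt n),\qquad0\le\mathcal K_n\mathcal R\le\mathcal I.\tag{A.7}
$$
The operators $\mathcal R$ and $\mathcal K_n$ are nonnegative and commute. Put $\mathcal E=\mathcal K_n^{1/2}(\mathcal I-\mathcal K_n\mathcal R)$. The event $\|\mathcal K_n\|\le\bar\kappa$ has probability tending to one, and on it Assumption 3(iii) gives
$$
\|\mathcal E\mathcal K_n^\rho\|\le c\alpha,\qquad\|\mathcal E\|\le(c\alpha)^{1/(2\rho+1)}\to0.\tag{A.8}
$$
The second bound uses $(\kappa^{1/2}(1-q))^{2\rho+1}\le\kappa^{\rho+1/2}(1-q)$.

**Lemma 1.** $\sum_i\|B_i\|^2=o_p(1)$ and $\sum_i(1+\|g_{0i}\|)\|N_i\|^2=O_p(\alpha^{-1/2})$.

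*Proof.* Almost surely every $Z_i$ is orthogonal to $\ker\mathcal K$, so the component of $\pi_\ell$ in that kernel does not affect $B_i$. By Assumption 3(i), we may then write $\pi_\ell=\mathcal K^\rho h_\ell$ with $h_\ell\in\mathcal H$.

When $\|\mathcal K_n\|\le\bar\kappa$, the mean value theorem gives
$$
|\langle(\mathcal K^\rho-\mathcal K_n^\rho)\varphi_k,\hat\varphi_l\rangle|=|\kappa_k^\rho-\hat\kappa_l^\rho|\,|\langle\varphi_k,\hat\varphi_l\rangle|\le\rho\bar\kappa^{\rho-1}|\langle(\mathcal K-\mathcal K_n)\varphi_k,\hat\varphi_l\rangle|.
$$
Squaring and summing over $k$ and $l$ shows that $\|\mathcal K^\rho-\mathcal K_n^\rho\|_{\rm HS}=O_p(n^{-1/2})$. By (A.8) and $\sqrt n\alpha\to0$,
$$
\|\mathcal E\pi_\ell\|\le\big(\|\mathcal E\mathcal K_n^\rho\|+\|\mathcal E\|\,\|\mathcal K^\rho-\mathcal K_n^\rho\|\big)\|h_\ell\|=o_p(n^{-1/2}).
$$
The first claim follows, since $\sum_i\|B_i\|^2\le Cn\sum_\ell\|\mathcal E\pi_\ell\|^2$.

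Given $X=(x_1,\dots,x_n)$, the vector $N_i$ is centered normal with covariance $\lambda_i{\rm Var}(V_i)$, where
$$
\lambda_i=n^{-1}\langle Z_i,\mathcal R\mathcal K_n\mathcal RZ_i\rangle\le c\|Z_i\|^2/(n\sqrt\alpha).
$$
Thus $\mathbb E[\|N_i\|^4|X]\le C\lambda_i^2$. The conditional Cauchy–Schwarz inequality gives
$$
\mathbb E\Big[\sum_i(1+\|g_{0i}\|)\|N_i\|^2\,\Big|\,X\Big]\le\frac C{n\sqrt\alpha}\sum_i(1+\|Z_i\|)\|Z_i\|^2 .
$$
The right side has expectation $O(\alpha^{-1/2})$, which proves the second claim. ∎

**Lemma 2.** Let $a_i=a_n(x_i,u_i,V_i)$ be real variables that are bounded in $L^4$ and converge in $L^2$ as $n\to\infty$. Then
$$
n^{-1/2}\sum_ia_i\,\psi_0'd_i=n^{-1/2}\sum_iv_i\,\mathsf Pa_i+o_p(1).
$$

*Proof.* The $B_i$ contribute $o_p(1)$, by Lemma 1 and the Cauchy–Schwarz inequality. Put $\xi=n^{-1/2}\sum_iv_iZ_i=O_p(1)$ and $\nu=\mathbb E[a_iZ_i]$. Since $n^{-1}\sum_ia_iZ_i=\nu+O_p(n^{-1/2})$ and $\|\mathcal R\|=o(\sqrt n)$,
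$$
n^{-1/2}\sum_ia_i\psi_0'N_i=\Big\langle\xi,\ \mathcal R\,\frac1n\sum_ia_iZ_i\Big\rangle=n^{-1/2}\sum_iv_i\langle\mathcal R\nu,Z_i\rangle+o_p(1).
$$
Given $X$, the difference between the last sum and $n^{-1/2}\sum_iv_i\mathsf Pa_i$ has second moment $\sigma^2D_n^2$, where
$$
D_n^2=\frac1n\sum_i\big(\langle\mathcal R\nu,Z_i\rangle-\mathsf Pa_i\big)^2 .
$$
It remains to show that $D_n=o_p(1)$.

Fix $\delta>0$. As $\mathsf Pa_i$ converges in $L^2$, there is a fixed $h\in\mathcal H$ such that $r_i=\mathsf Pa_i-\langle h,Z_i\rangle$ satisfies $\mathbb Er_i^2\le\delta^2$ for all large $n$. Put $\omega=\mathbb E[r_iZ_i]$. By the definition of $\mathsf P$, we have $\nu=\omega+\mathcal Kh$. The triangle inequality gives
$$
\begin{aligned}
D_n&\le\Big(\frac1n\sum_ir_i^2\Big)^{1/2}+\|\mathcal K_n^{1/2}(\mathcal R\nu-h)\|\\
&\le\Big(\frac1n\sum_ir_i^2\Big)^{1/2}+\|\mathcal K_n^{1/2}\mathcal R(\mathcal K-\mathcal K_n)h\|+\|\mathcal Eh\|+\|\mathcal K_n^{1/2}\mathcal R\omega\|.
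\end{aligned}
$$
The first term has expectation at most $\delta$. The second and third are $o_p(1)$ by (A.7) and (A.8). For the fourth, the Cauchy–Schwarz inequality gives $\langle\omega,z\rangle^2\le\delta^2\langle z,\mathcal Kz\rangle$ for every $z\in\mathcal H$. Hence, by (A.7),
$$
\|\mathcal K_n^{1/2}\mathcal R\omega\|^2\le\|\mathcal R^{1/2}\omega\|^2\le\delta^2\|\mathcal R^{1/2}\mathcal K\mathcal R^{1/2}\|\le\delta^2\big(1+\|\mathcal R\|\,\|\mathcal K-\mathcal K_n\|\big)=\delta^2+o_p(1).
$$
Since $\delta$ is arbitrary, $D_n=o_p(1)$. ∎

**Lemma 3.** For both choices of $m$, the derivatives $m^{(2)}$ and $m^{(3)}$ are bounded on $\{0,1\}\times\mathbb R$.

*Proof.* Each derivative of $\Phi$ is bounded. This settles the RNLSE, and it also bounds the derivatives of $\log\Phi$ on $[0,\infty)$, where $\Phi\ge1/2$.

For $t\le0$, write $\Phi(t)=\phi(t)\int_0^\infty e^{ts-s^2/2}\,ds$. Then $(\log\Phi)''(t)+1$ and $(\log\Phi)'''(t)$ are the second and third cumulants of a variable $S_t>0$ with density proportional to $e^{ts-s^2/2}$. Since $\frac d{dt}\mathbb ES_t^k={\rm Cov}(S_t^k,S_t)\ge0$, the moments of $S_t$ are at most those of $S_0$. These cumulants are therefore bounded on $t\le0$. ∎

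## Appendix B: Additional remark

This example explains why Assumption 3(iii) fixes the exponent, and why we prove consistency only under the rate conditions of Theorem 1.

Take $\mathcal H=\mathbb R^2$, $d_e=2$, $\Pi_0=\mathcal I_2$, $\Pi_n={\rm diag}(1,\mu_n/\sqrt n)$ and $\psi_0=(1,0)'$. Let $Z_i$ be bounded and centered, with $\mathcal K$ invertible and not diagonal. Then $\widehat\Pi_\alpha=\widehat\Pi\,q(\mathcal K_n,\alpha)$, where $\widehat\Pi=\Pi_n+O_p(n^{-1/2})$ is the least squares estimator. For both filters below, $q(\mathcal K_n,\alpha)\overset p\to\mathcal I_2$, so $\widehat\Pi_\alpha$ is invertible with probability tending to one.

For $\theta=(\beta',\beta'+\psi')'$, we have $\hat g_i'\theta=Y_{2i}'(\beta+\psi)-Z_i'\widehat\Pi_\alpha'\psi$. The second stage is thus a reparametrization of the ordinary probit of $y_i$ on $(Y_{2i},Z_i)$, whose maximum likelihood estimator is $\sqrt n$-consistent.

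Suppose that the RCMLE is consistent. With probability tending to one it is then interior to $\Theta$ and, by concavity, is the unrestricted maximizer. Hence $\widehat\Pi_\alpha'\hat\psi=\Pi_n'\psi_0+O_p(n^{-1/2})$, which gives
$$
\Pi_n(\hat\psi-\psi_0)=\big(q(\mathcal K_n,\alpha)^{-1}-\mathcal I_2\big)\psi_0+O_p(n^{-1/2}).\tag{B.1}
$$

(a) The filter $q=\kappa/(\kappa+\sqrt\alpha)$ satisfies Assumption 3(ii), and it satisfies the bias bound quoted in Remark 2 with $\tilde\rho=1/2$. The leading term of (B.1) is then $\sqrt\alpha\,\mathcal K_n^{-1}\psi_0$. The conclusion of Theorem 1 would imply consistency and make the left side $O_p(n^{-1/2})$. This is impossible, since $n\alpha\to\infty$.

(b) Take Tikhonov regularization with $\mu_n=n^{1/3}$ and $\alpha=n^{-1/6}$. The second coordinate of (B.1) gives $\hat\psi_2\overset p\to[\mathcal K^{-2}]_{21}\ne0$, which contradicts consistency. Yet $\alpha\to0$ and $\mu_n^2\alpha\to\infty$. So the separate consistency statements in Seong (2022, Theorems 1 and 3) need a further rate condition when instrument strengths differ. Our Theorem 1 is unaffected, because it requires $\sqrt n\alpha\to0$.
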